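# Breaking the Rank Barrier of Bayesian Last Layers: NTK Variances in Memory Nearly Linear in the Effective Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

A Bayesian last layer of width $r$ stores $r^2$ numbers, and recent work modifies it to imitate the predictive variance of the full Neural Tangent Kernel Gaussian process (NTK-GP). We determine how far this memory budget can reach, in terms of the effective dimension $d_{\rm eff}$ of the empirical NTK on the training set. Gaussian last layers stop at order $r$: once $d_{\rm eff}\ge 3200r$, repeating some training inputs defeats every last-layer covariance by any prescribed factor. The budget itself reaches order $r^2$. For every network and training set, we construct a head of $O((1+d_{\rm eff})\varepsilon^{-2}\log(1/\delta))$ words of logarithmic length. From one gradient evaluation, and without the training data, it returns the NTK-GP variance at any fixed test point to relative error $\varepsilon$ with probability $1-\delta$. At fixed accuracy this is optimal up to the word length, for every network, over training sets formed by repeating points of any given one.

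In bits, the cost is set by the information gain. For every nonconstant fully connected ReLU network, training sets with information gain at most $\Gamma$ need $\Theta(\Gamma\varepsilon^{-2}\log(1/\delta))$ bits. This holds with shared randomness, for large $\Gamma$ and small $\varepsilon,\delta$, when $\varepsilon^{-2}\log(1/\delta)$ is at most a constant times the input dimension.

## 1. Introduction

Linearizing a trained network in its $p$ parameters gives a Gaussian process whose kernel is the empirical NTK (Jacot et al., 2018; Immer et al., 2021). Its posterior variance is a standard measure of epistemic uncertainty, but it involves a $p\times p$ covariance. Bayesian last layers (BLLs) keep only an $r\times r$ covariance on the final features (Snoek et al., 2015; Kristiadi et al., 2020; Harrison et al., 2024).

Calvo-Ordoñez et al. (2026) aim to obtain NTK-GP uncertainty at the cost of a BLL. Their method, Rich-BLL, regresses the NTK features on the last-layer features and uses the fit as a prior. They prove that its variance dominates that of a BLL. They also show that the projection is exact on the training set when the NTK and the last-layer features both have rank $r$. This leaves the underlying question open: *for which networks and training sets can the NTK-GP variance be delivered within the budget of a last layer, by any method?*

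Existing guarantees fall into two groups. Posterior sampling is accurate for every network, but each sample takes $p$ numbers (Antorán et al., 2023). Sketching removes the dependence on $p$, but stores a matrix whose size is quadratic in the rank or effective dimension (Miani et al., 2024; Hu et al., 2026). For the second group, a budget of $r^2$ numbers again covers about $r$ directions.

**Table 1.** Cost after construction, with logarithmic factors omitted and one network pass counted as $O(p)$. The weights of the network are not counted as memory.

| Method | Memory | Time per test point | Guarantee for every network |
|---|---|---|---|
| Exact NTK-GP | $p^2$ | $p^2$ | exact |
| Posterior samples | $p/\varepsilon^2$ | $p/\varepsilon^2$ | relative error $\varepsilon$ |
| Sketched Lanczos, rank $k$ | $k^2/\varepsilon^2$ | $p+k^2/\varepsilon^2$ | additive error, rank-$k$ score |
| BLL, Rich-BLL | $r^2$ | $p+r^2$ | none (Theorem 3.1) |
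| Residual head (ours) | $(1+d_{\rm eff})/\varepsilon^2$ | $p+(1+d_{\rm eff})/\varepsilon^2$ | relative error $\varepsilon$ |

We show that the quadratic cost is avoidable. Rich-BLL keeps the fitted part of a regression between features, whereas we read the variance from the residual of one. A few random projections of the gradient are predicted from small subsets of its coordinates. The predictors are randomized so that they are unbiased and their noise is controlled by the posterior covariance.

The contributions are the following.

- **A barrier for Gaussian last layers.** For any network with $d_{\rm eff}\ge3200r$, there is a training set formed by repeating inputs on which no last-layer covariance is accurate within a prescribed factor (Theorem 3.1).
- **A head of nearly linear size.** For any network and training set, $O((1+d_{\rm eff})\varepsilon^{-2}\log(1/\delta))$ words give relative error $\varepsilon$ at each fixed test point with probability $1-\delta$ (Theorem 3.2). With one more logarithmic factor, the head can be built from ridge regressions (Theorem 3.3).
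- **Optimality for every network.** Any method needs $\Omega(d_{\rm eff})$ bits on training sets formed by repeating points of a given one (Theorem 3.4).
- **The cost in bits.** For nonconstant fully connected ReLU networks, the information gain determines the cost up to an absolute constant, in the parameter range of Theorem 3.5.

The guarantee covers test points chosen independently of the head's randomness. Unlike a BLL, the head needs a backward pass at test time, and its construction is not a single pass over the data. The paper is theoretical, and constants are not optimized.

## 2. Preliminaries

Let $f_\theta:\mathbb R^d\to\mathbb R$ have trained parameters $\hat\theta\in\mathbb R^p$. Write $\phi^p(x)=\nabla_\theta f_{\hat\theta}(x)$ for the NTK features and $\phi^r(x)\in\mathbb R^r$ for the last-layer features. The training inputs are $\mathbf x=(x_1,\dots,x_N)$, with repetitions allowed, and the noise variance is $\sigma^2>0$. Let $\Psi\in\mathbb R^{N\times p}$ have rows $\phi^p(x_i)^\top/\sigma$. Define
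$$
H=\Psi^\top\Psi,\qquad M=(I+H)^{-1},\qquad S^{\rm ntk}(x)=\phi^p(x)^\top M\phi^p(x).
$$
The last quantity is the NTK-GP posterior variance. The effective dimension and the information gain (Srinivas et al., 2010) are
$$
d_{\rm eff}=\operatorname{tr}(I-M)=\frac1{\sigma^2}\sum_{i=1}^N S^{\rm ntk}(x_i),\qquad \gamma=\tfrac12\log\det(I+H).
$$
They satisfy $d_{\rm eff}\le\min(N,p)$ and $d_{\rm eff}\le2\gamma\le d_{\rm eff}(1+\log(1+\|H\|))$. Matrix norms without a subscript are operator norms.

A *Gaussian last layer* is any variance estimate $\phi^r(x)^\top\Sigma\phi^r(x)$ with $\Sigma\succeq0$. This covers BLLs, last-layer Laplace approximations and Rich-BLL, with any prior, subsampling or rescaling. To compare with all other methods, we use a broader notion.

**Definition 2.1.** Fix the network and $\sigma$. An *$(\varepsilon,\delta)$-summary of $B$ bits* for a family of training sets consists of an encoder and a measurable decoder. The encoder maps a training set to $B$ bits, and the decoder maps these bits and a test point to a number $\hat S(x)$. Both may use the network and a shared random variable $\omega$ that is independent of the data. For every training set in the family and every $x$, we require
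$$
\mathbb P\big(|\hat S(x)-S^{\rm ntk}(x)|\le\varepsilon S^{\rm ntk}(x)\big)\ge1-\delta .
$$

The heads in Theorems 3.2 and 3.3 store all the randomness they need.

## 3. Methodology

We first show why no covariance on the last layer can solve the problem. We then construct the residual head and give a version based on subsampling parameters. Finally, we prove that its size cannot be substantially reduced.

### 3.1 The Rank Barrier for Gaussian Last Layers

For any prior on $r$ features, the posterior variances at the training inputs sum to at most $\sigma^2r$. The NTK-GP variances sum to $\sigma^2d_{\rm eff}$. One might hope to close this gap by inflating or refitting the covariance. The following result rules this out.

**Theorem 3.1.** *Let $\phi^p$ and $\phi^r$ be arbitrary feature maps, and let $\mathbf x$ have $d_{\rm eff}\ge3200r$. For every $A\ge1$, repeating some points of $\mathbf x$ gives a training set with at most $14A^2N$ points and effective dimension at most $\frac98d_{\rm eff}$, whose NTK-GP variance $S'$ has the following property. No $\Sigma\succeq0$ satisfies*
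$$
A^{-1}S'(x_i)\le\phi^r(x_i)^\top\Sigma\phi^r(x_i)\le A\,S'(x_i)\qquad\text{for all }i .
$$

Appendix A.1 contains the proof.

### 3.2 The Residual Head

Define two $(p+N)\times p$ matrices,
$$
Z=\begin{pmatrix}I-M\\-\Psi M\end{pmatrix},\qquad F=\begin{pmatrix}I\\0\end{pmatrix}-Z .
$$
Since $MHM=M-M^2$,
$$
F^\top F=M,\qquad Z^\top Z=I-M. \tag{1}
$$
Thus $S^{\rm ntk}(x)=\|F\phi^p(x)\|^2$, and the part of $F$ that depends on the data has squared Frobenius norm $d_{\rm eff}$.

Let $C=[C_1\ C_2]\in\mathbb R^{q\times(p+N)}$ be a CountSketch matrix (Charikar et al., 2002), with $q$ of order $\varepsilon^{-2}$. Each column has one entry $\pm1$, in a random row. The block $C_1$ acts on the first $p$ coordinates. It is described by a short seed and can be applied in time $O(p)$. With $Y=CZ$ we have $CF=C_1-Y$, so $\|(C_1-Y)\phi^p(x)\|^2$ estimates the variance.

The matrix $Y$ is dense, with $qp$ entries. Its small Frobenius norm suggests sampling those entries independently. However, the resulting noise scales with the prior variance, which can exceed the posterior variance by a factor $1+\|H\|$. We instead replace each row $y_a$ of $Y$ by a sparse random vector $w_a$ such that, for $\varphi=\phi^p(x)$,
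$$
\mathbb E\,w_a=y_a,\qquad \operatorname{Var}(w_a^\top\varphi)\le\frac9q\,\varphi^\top M\varphi. \tag{2}
$$
Lemma A.2 achieves this for all $\varphi$ with $O(d_{\rm eff})$ nonzero entries per row on average. Given $C$, we draw two independent such matrices $W,W'$ and set
$$
\hat S_1(x)=\big\langle (C_1-W)\phi^p(x),\ (C_1-W')\phi^p(x)\big\rangle. \tag{3}
$$
Using two copies removes the bias that squaring the noise would create. The *residual head* returns the median of $O(\log(1/\delta))$ independent repetitions of (3).

**Theorem 3.2.** *For every feature map, training set and $\varepsilon,\delta\in(0,\frac12)$, the residual head is an $(\varepsilon,\delta)$-summary consisting of*
$$
s=O\big((1+d_{\rm eff})\,\varepsilon^{-2}\log(1/\delta)\big)
$$
*words of $O(\log(2p(1+\|H\|)/\varepsilon))$ bits each. A query takes one evaluation of $\phi^p(x)$ and $O(p\log(1/\delta)+s)$ further operations.*

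Appendix A.2 contains the proof.

At fixed accuracy, the head fits in $O(r^2)$ words whenever $d_{\rm eff}\le r^2$. In particular, it does so whenever $N\le r^2$, however many parameters the network has. The CIFAR-10 network of Calvo-Ordoñez et al. (2026) is in this regime for each output, with $N\le5\cdot10^4$, $r^2\approx2.6\cdot10^5$ and $p\approx5\cdot10^6$.

The proof treats $\Psi$ as an arbitrary matrix and $\varphi$ as an arbitrary vector. It therefore also covers differences of predictions and individual logits under a Gauss–Newton posterior.

### 3.3 Subsampling Parameters

Lemma A.2 uses an eigenspace of $H$ and semidefinite programming. We now obtain (2) from ridge regressions. For any $(c_1,c_2)\in\mathbb R^{p+N}$,
$$
Z^\top(c_1,c_2)=M\Psi^\top(\Psi c_1-c_2)=\arg\min_y\ \|\Psi y-(\Psi c_1-c_2)\|^2+\|y\|^2 .
$$
Each row of $Y$ therefore costs one regression, as does one posterior sample.

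Let $\tau_j=(I-M)_{jj}$ be the fraction of the prior variance of parameter $j$ that the data removes. These scores sum to $d_{\rm eff}$. The construction has four steps.

1. **Estimate the scores.** Using $O(\log 2p)$ regressions, find $\tilde\tau_j$ with $\max(\tau_j,1/p)\le\tilde\tau_j\le3\tau_j+1/p$.
2. **Choose a subnetwork.** Let $\kappa=200\log(2+d_{\rm eff})$. Include each parameter $j$ in a set $J$ independently, with probability $\rho_j=\min(1,\kappa\tilde\tau_j)$. Let $D$ be diagonal with $D_{jj}=\mathbf 1\{j\in J\}/\rho_j$.
3. **Sparsify.** Keep each entry $Y_{aj}$ independently with probability $\pi_{aj}=\min(1,qY_{aj}^2)$, and divide the kept entries by $\pi_{aj}$. Call the resulting rows $\tilde y_a$.
4. **Refit the subnetwork.** Set
$$
w_a=\tilde y_a-T(\tilde y_a-y_a),\qquad T=D\Psi^\top(I+\Psi D\Psi^\top)^{-1}\Psi .
$$

The last step is a ridge regression on the parameters in $J$. It offsets the effect of the sparsification error on the training inputs. That error has mean zero and $T$ is linear, so refitting introduces no bias. As a result, the subnetwork only has to be accurate up to a constant factor, and its size does not depend on $\varepsilon$. Steps 3 and 4 are repeated to obtain $W'$.

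**Theorem 3.3.** *With this construction, Theorem 3.2 holds with $s$ multiplied by $\log(2+d_{\rm eff})$. Given $d_{\rm eff}$ and $\|H\|$, the head is built from $O((\varepsilon^{-2}+\log2p)\log(1/\delta))$ exact ridge regressions on the training features or a subset of their coordinates.*

Appendix A.3 contains the proof.

### 3.4 Optimality

The dependence on $d_{\rm eff}$ is necessary for every network, and not only for a specially designed one.

**Theorem 3.4.** *For every feature map and training set with $d_{\rm eff}\ge8$, there is a family of training sets for which every $(\frac13,\frac13)$-summary has at least $d_{\rm eff}/400$ bits. Each member is formed by repeating points of the given set, has at most $4N$ points, and has effective dimension between $d_{\rm eff}$ and $\frac98d_{\rm eff}$.*

Appendix A.1 contains the proof.

Hence no method with $O(r^2)$ words can go beyond effective dimension $r^2$ by more than a factor of the order of the word length. The next theorem accounts for that factor, together with the dependence on $\varepsilon$ and $\delta$.

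**Theorem 3.5.** *Let $B(\Gamma,\varepsilon,\delta)$ be the least size of an $(\varepsilon,\delta)$-summary for all training sets with $\gamma\le\Gamma$.*

*(i) For every feature map, $\Gamma\ge1$ and $\varepsilon,\delta\in(0,\frac12)$,*
$$B(\Gamma,\varepsilon,\delta)=O\big(\Gamma\varepsilon^{-2}\log(1/\delta)\big).$$

*(ii) Let $f_{\hat\theta}$ be a nonconstant fully connected ReLU network on $\mathbb R^d$, with biases, of any depth and widths. There is $\Gamma_0$, depending on the network and $\sigma$, with the following property. If $\Gamma\ge\Gamma_0$, $\varepsilon\le10^{-2}$, $\delta\le10^{-6}$ and $\varepsilon^{-2}\log(1/\delta)\le2000d$, then*
$$B(\Gamma,\varepsilon,\delta)=\Omega\big(\Gamma\varepsilon^{-2}\log(1/\delta)\big).$$
*On the training sets used for this lower bound, the head of Theorem 3.2 attains it up to a constant factor.*

*All implied constants are absolute.*

Appendix A.4 contains the proof.

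The encoder in (i) takes exponential time. Some restriction involving $d$ is needed in (ii), since for an affine model one can store all of $M$ at a cost logarithmic in $1/\varepsilon$.

The lower bounds keep the network fixed while the training set varies. This is consistent with training: with labels $y_i=f_{\hat\theta}(x_i)$, the same $\hat\theta$ has zero loss on every training set involved.

## 4. Related Work

**Last-layer and subnetwork uncertainty.** Our starting point is Calvo-Ordoñez et al. (2026). Subnetwork methods restrict the posterior to selected parameters (Daxberger et al., 2021; Raha et al., 2026). In Section 3.3, the subnetwork only carries a correction, and every parameter contributes to the variance. Wilson et al. (2026) find that last-layer and full linearizations give comparable uncertainty quantification. Our results concern the cost of reproducing the NTK-GP variance, and do not address when that variance is preferable.

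**Sampling and sketching.** Drawing Gaussian posterior samples by perturbed regression is classical (Papandreou & Yuille, 2010; Antorán et al., 2023). Using the error in fitting a random function as an uncertainty score is also known (Ciosek et al., 2020). Spielman & Srivastava (2011) estimate inverse quadratic forms by random projection, and Andoni et al. (2016) show that a general $p\times p$ positive semidefinite form needs $\tilde\Theta(p/\varepsilon^2)$ bits under a per-query guarantee.

Sketched Lanczos uses $\tilde O(k^2/\varepsilon^2)$ memory for an additive approximation of a rank-$k$ score (Miani et al., 2024). Hu et al. (2026) analyze the feature projections used by Park et al. (2023). They obtain projection dimension $O(d_{\rm eff}/\varepsilon^2)$, and the projected covariance has the square of that size. Following such a sketch by a second projection would reduce memory, but both stages would need accuracy $\varepsilon$ and their sizes would multiply. Conditions (2) avoid this loss.

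**Techniques.** Lemma A.2 adapts the rounding method of Bansal & Garg (2017) and Bansal (2019). Lemma A.4 is the leverage-score analysis of least squares (Drineas et al., 2006; Alaoui & Mahoney, 2015), applied to parameters. The selection in Lemma A.1 follows Bourgain & Tzafriri (1987), and the use of matrix discrepancy in Theorem 3.1 is in the spirit of Hopkins et al. (2022). Coding a sample by its index in a shared sequence is due to earlier work on channel simulation (Harsha et al., 2010; Havasi et al., 2019). Encoding digits at several scales is familiar from lower bounds for distance sketches (Jayram & Woodruff, 2013; Indyk & Wagner, 2018). We show how to realize such an encoding as the posterior of an arbitrary ReLU network, at the matching information gain.

## 5. Conclusion

For fixed test points and fixed accuracy, the memory of a width-$r$ last layer can hold the NTK-GP variance of any network up to effective dimension of order $r^2$. This is optimal up to the word length, whereas Gaussian last layers can fail at order $r$. For ReLU networks in the range of Theorem 3.5, the cost in bits is the information gain times $\varepsilon^{-2}\log(1/\delta)$, up to a constant. We have not addressed online updates, adaptively chosen test points or empirical performance.

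## References

- Alaoui, Mahoney (2015). Fast randomized kernel ridge regression with statistical guarantees. *NeurIPS*.
- Andoni, Chen, Krauthgamer, Qin, Woodruff, Zhang (2016). On sketching quadratic forms. *ITCS*.
- Antorán et al. (2023). Sampling-based inference for large linear models, with application to linearised Laplace. *ICLR*.
- Bansal (2019). On a generalization of iterated and randomized rounding. *STOC*.
- Bansal, Garg (2017). Algorithmic discrepancy beyond partial coloring. *STOC*.
- Bourgain, Tzafriri (1987). Invertibility of "large" submatrices with applications to the geometry of Banach spaces and harmonic analysis. *Israel J. Math.*
- Calvo-Ordoñez, Plenk, Bergna, Cartea, Gal, Hernández-Lobato, Ciosek (2026). Richer Bayesian last layers with subsampled NTK features. arXiv:2602.01279.
- Charikar, Chen, Farach-Colton (2002). Finding frequent items in data streams. *ICALP*.
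- Ciosek, Fortuin, Tomioka, Hofmann, Turner (2020). Conservative uncertainty estimation by fitting prior networks. *ICLR*.
- Daxberger et al. (2021). Bayesian deep learning via subnetwork inference. *ICML*.
- Drineas, Mahoney, Muthukrishnan (2006). Sampling algorithms for $\ell_2$ regression and applications. *SODA*.
- Harrison, Willes, Snoek (2024). Variational Bayesian last layers. *ICLR*.
- Harsha, Jain, McAllester, Radhakrishnan (2010). The communication complexity of correlation. *IEEE Trans. Inf. Theory*.
- Havasi, Peharz, Hernández-Lobato (2019). Minimal random code learning. *ICLR*.
- Hopkins, Raghavendra, Shetty (2022). Matrix discrepancy from quantum communication. *STOC*.
- Hu, Hu, Ma, Zhao (2026). A unified theory of random projection for influence functions. arXiv:2602.10449.
- Immer, Korzepa, Bauer (2021). Improving predictions of Bayesian neural nets via local linearization. *AISTATS*.
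- Indyk, Wagner (2018). Approximate nearest neighbors in limited space. *COLT*.
- Jacot, Gabriel, Hongler (2018). Neural tangent kernel: convergence and generalization in neural networks. *NeurIPS*.
- Jayram, Woodruff (2013). Optimal bounds for Johnson–Lindenstrauss transforms and streaming problems with subconstant error. *ACM Trans. Algorithms*.
- Kristiadi, Hein, Hennig (2020). Being Bayesian, even just a bit, fixes overconfidence in ReLU networks. *ICML*.
- Marcus, Spielman, Srivastava (2015). Interlacing families II: mixed characteristic polynomials and the Kadison–Singer problem. *Ann. Math.*
- Miani, Beretta, Hauberg (2024). Sketched Lanczos uncertainty score. arXiv:2409.15008.
- Papandreou, Yuille (2010). Gaussian sampling by local perturbations. *NeurIPS*.
- Park et al. (2023). TRAK: attributing model behavior at scale. *ICML*.
- Raha, Khare, Patra (2026). Optimality of sub-network Laplace approximations. arXiv:2605.09075.
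- Snoek et al. (2015). Scalable Bayesian optimization using deep neural networks. *ICML*.
- Spielman, Srivastava (2011). Graph sparsification by effective resistances. *SIAM J. Comput.*
- Srinivas, Krause, Kakade, Seeger (2010). Gaussian process optimization in the bandit setting. *ICML*.
- Tropp (2015). An introduction to matrix concentration inequalities. *Found. Trends Mach. Learn.*
- Wilson, van der Heide, Hodgkinson, Roosta (2026). Is the last layer sufficient for uncertainty quantification? arXiv:2605.30741.

## A. Proofs

Throughout, $n=d_{\rm eff}$. Auxiliary notation is local to each subsection.

### A.1 Proofs of Theorems 3.1 and 3.4

Both results rest on a set of inputs whose variances can be lowered almost independently. Write $h_i=S^{\rm ntk}(x_i)/\sigma^2$.

**Lemma A.1.** *Suppose $n\ge8$. There is a set $\mathcal I$ of indices with $h_i>0$ and $n/32\le|\mathcal I|\le n/8$ such that the following holds. For $K\ge1$ and $U\subseteq\mathcal I$, add $\lceil K/h_i\rceil$ copies of $x_i$ for each $i\in U$. The new training set has at most $(K/2+2)N$ points and effective dimension in $[n,9n/8]$. Its variance $S_U$ satisfies*
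$$
S_U(x_i)\le\frac{\sigma^2h_i}{K+1}\quad(i\in U),\qquad S_U(x_i)\ge\frac{\sigma^2h_i}{2}\quad(i\in\mathcal I\setminus U).
$$

*Proof.* Let $z_i=M^{1/2}\phi^p(x_i)/\sigma$. Then $\|z_i\|^2=h_i$, $\sum_i h_i=n$ and $\sum_i z_iz_i^\top=I-M\preceq I$.

Draw $k=\lfloor n/8\rfloor$ indices $i_1,\dots,i_k$ independently, with probabilities $h_i/n$. Let $P_t$ project onto the span of the $z_{i_{t'}}$ with $t'\ne t$. Conditioning on those other draws gives
$$
\mathbb E\,\frac{\|P_tz_{i_t}\|^2}{h_{i_t}}=\frac{\mathbb E\operatorname{tr}(P_t(I-M))}{n}\le\frac18,\qquad \mathbb E\,\frac1{h_{i_t}}\le\frac Nn .
$$
By Markov's inequality, with probability at least $\frac12$ both $\|P_tz_{i_t}\|^2\le h_{i_t}/2$ and $1/h_{i_t}\le4N/n$ hold. Fix a realization in which this happens for at least $k/2\ge n/32$ values of $t$. The corresponding indices are distinct, and they form $\mathcal I$.

At most $\frac n8(4KN/n+1)\le KN/2+N$ points are added. The new posterior covariance $M_U$ satisfies $0\preceq M-M_U\preceq I$, and the difference has rank at most $n/8$. This bounds the effective dimension. Finally,
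$$
\frac{S_U(x_i)}{\sigma^2}=z_i^\top\Big(I+\sum_{j\in U}\lceil K/h_j\rceil z_jz_j^\top\Big)^{-1}z_i .
$$
If $i\in U$, dropping all terms except $j=i$ gives the upper bound $h_i/(K+1)$. If $i\notin U$, the inverse dominates the projector onto the orthogonal complement of $\{z_j\}_{j\in U}$, which gives the lower bound $h_i/2$. ∎

**Proof of Theorem 3.1.** We use Corollary 1.5 of Marcus et al. (2015). It states that vectors with $\sum u_iu_i^\top=I$ and $\|u_i\|^2\le\eta$ can be split into two parts, each with $\|\sum u_iu_i^\top\|\le(1/\sqrt2+\sqrt\eta)^2$.

Take $\mathcal I$ from Lemma A.1, so that $|\mathcal I|\ge100r$. Put $a_i=\phi^r(x_i)/(\sigma\sqrt{h_i})$ for $i\in\mathcal I$. Whiten these vectors on their span, obtaining $b_i$ with $\sum_{\mathcal I} b_ib_i^\top=I$ in dimension at most $r$. At least $|\mathcal I|-50r\ge|\mathcal I|/2$ of them have $\|b_i\|^2\le1/50$.

Complete these short vectors to a decomposition of the identity using further short vectors, and apply the corollary with $\eta=1/50$. One part contains at least half of the short $b_i$. This gives $V\subseteq\mathcal I$ with $|V|\ge|\mathcal I|/4$ and $\sum_Vb_ib_i^\top\preceq\frac34I$. With $U=\mathcal I\setminus V$,
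$$
\sum_{i\in V}a_ia_i^\top\preceq3\sum_{i\in U}a_ia_i^\top .
$$
Use the training set of Lemma A.1 for this $U$ and $K=24A^2$. If $\Sigma$ satisfied the stated inequalities, then
$$
\frac{|\mathcal I|}{8A}\le\sum_{i\in V}a_i^\top\Sigma a_i\le3\sum_{i\in U}a_i^\top\Sigma a_i\le\frac{3A|\mathcal I|}{K+1}.
$$
This would give $K+1\le24A^2$, a contradiction. ∎

**Proof of Theorem 3.4.** Take $K=4$ in Lemma A.1 and let $U$ be a uniformly random subset of $\mathcal I$. Since $\frac43\cdot\frac15<\frac23\cdot\frac12$, a query at $x_i$ decides whether $i\in U$ with error probability at most $\frac13$. The membership bits are independent of each other and of $\omega$. Fano's inequality gives $B\ge(1-H_2(\frac13))|\mathcal I|\ge n/400$, where $H_2$ is the binary entropy. ∎

### A.2 Proof of Theorem 3.2

Fix $\varphi\in\mathbb R^p$ and write $S=\varphi^\top M\varphi$. The case $\varphi=0$ is trivial, so assume $S>0$.

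**Lemma A.2.** *Let $y\in\mathbb R^p$, let $q>0$, and let $\mathcal V$ be a subspace of dimension $k$. There is a random vector $w$ with*
$$
\mathbb Ew=y,\qquad w-y\perp\mathcal V,\qquad \operatorname{Cov}(w)\preceq\tfrac2qI,\qquad \mathbb E\|w\|_0\le2k+q\|y\|^2,
$$
*where $\|w\|_0$ counts nonzero entries.*

*Proof.* Work on the support of $y$, and set $\pi_j=\min(1,qy_j^2)$. We construct a martingale $X$ with coordinates in $[0,1]$, started at $\pi$, and put $w_j=y_jX_j/\pi_j$.

Let $\mathcal A=\{j:0<X_j<1\}$, and stop as soon as $|\mathcal A|\le2k$. Otherwise, the changes of $X$ supported on $\mathcal A$ that preserve $w-y\perp\mathcal V$ form a subspace $\mathcal E\subseteq\mathbb R^{\mathcal A}$ of dimension greater than $|\mathcal A|/2$.

We claim that some $U\succeq0$ of trace one, with range in $\mathcal E$, satisfies $U\preceq2\operatorname{diag}U$. By the minimax theorem, it suffices to find, for each $Q\succeq0$, a unit vector $u\in\mathcal E$ with
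$$u^\top Qu\le2u^\top(\operatorname{diag}Q)u .$$
By compactness we may assume that $Q$ has positive diagonal. The matrix $(\operatorname{diag}Q)^{-1/2}Q(\operatorname{diag}Q)^{-1/2}$ has trace $|\mathcal A|$, so fewer than $|\mathcal A|/2$ of its eigenvalues exceed $2$. The desired inequality therefore holds on a subspace of dimension greater than $|\mathcal A|/2$. This subspace meets $\mathcal E$ nontrivially, proving the claim.

Write $U=\sum_tu_tu_t^\top$ with nonzero $u_t\in\mathcal E$. Let $\theta_t>0$ be the largest number for which both $X\pm\theta_tu_t$ stay in the cube. Choose $t$ with probability proportional to $\theta_t^{-2}$, and move by $\pm\theta_tu_t$ with a uniform sign. This step has mean zero and covariance proportional to $U$. With probability at least $\frac12$ it removes a coordinate from $\mathcal A$, so the process stops almost surely.

The martingale is bounded and its increments are orthogonal. Its final value therefore has mean $\pi$ and satisfies
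$$
\operatorname{Cov}(X)\preceq2\operatorname{diag}\operatorname{Cov}(X)\preceq2\operatorname{diag}\big(\pi_j(1-\pi_j)\big).
$$
Since $y_j^2(1-\pi_j)/\pi_j\le1/q$, the covariance bound for $w$ follows. At most $2k$ coordinates end strictly between $0$ and $1$, and the expected number ending at $1$ is at most $\sum_j\pi_j\le q\|y\|^2$. ∎

Let $q$ be the least power of two that is at least $10^5\varepsilon^{-2}$. In $C_1$, take the signs four-wise independent and the row positions pairwise independent and uniform, independently of the signs. Polynomial hash functions do this with a seed of $O(\log(pq))$ bits. The block $C_2$ is fully random, independent of $C_1$, and is not stored. Expanding the squares gives, for every vector $v$,
$$
\mathbb E\|Cv\|^2=\|v\|^2,\qquad \operatorname{Var}\|Cv\|^2\le2\|v\|^4/q. \tag{4}
$$
In particular, $\mathbb E\|Y\|_F^2=\|Z\|_F^2=n$ by (1).

**Lemma A.3.** *Suppose that, with probability at least $0.97$ over any auxiliary randomness independent of $C$, the following holds conditionally on that randomness and $C$: the $2q$ rows of $W,W'$ are independent and satisfy (2). Then, with probability at least $0.93$, the estimate (3) is within $\varepsilon S$ of $S$. On the same event, this remains true after perturbing $W$ and $W'$ by matrices of norm at most $\eta=\varepsilon/(200\sqrt{1+\|H\|})$.*

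*Proof.* Put $u=CF\varphi$, $\xi=(W-Y)\varphi$ and $\xi'=(W'-Y)\varphi$. By (1) and (4), $|\|u\|^2-S|\le\varepsilon S/4$ except with probability $32/(q\varepsilon^2)$. On this event $\|u\|^2\le2S$. Next,
$$
\hat S_1-\|u\|^2=\langle\xi,\xi'\rangle-\langle u,\xi\rangle-\langle u,\xi'\rangle .
$$
The three terms are conditionally centered and uncorrelated. By (2), the conditional second moment is at most
$$(81S^2+18\|u\|^2S)/q\le117S^2/q .$$
Chebyshev's inequality bounds the difference by $\varepsilon S/4$, except with probability $1872/(q\varepsilon^2)$. These two failure probabilities sum to less than $0.02$, and otherwise $|\hat S_1-S|\le\varepsilon S/2$.

Also $\mathbb E\|\xi\|^2\le9S$. Outside an event of probability $0.02$, both $\|\xi\|$ and $\|\xi'\|$ are at most $30\sqrt S$. Both vectors in (3) then have norm at most $32\sqrt S$. Since $\|\varphi\|^2\le(1+\|H\|)S$, a perturbation of norm $\eta$ moves each by at most $\varepsilon\sqrt S/200$. Their inner product changes by less than $\varepsilon S/2$. ∎

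**Proof of Theorem 3.2.** Let $\mathcal V$ be spanned by the eigenvectors of $H$ with eigenvalue at least $1$. Then $\dim\mathcal V\le2n$ and $M\succeq\frac12P_{\mathcal V^\perp}$. Apply Lemma A.2 independently, twice to each row of $Y$. We obtain
$$
\operatorname{Var}(w_a^\top\varphi)\le\tfrac2q\|P_{\mathcal V^\perp}\varphi\|^2\le\tfrac4qS,
$$
so (2) holds. The expected number of nonzero entries of $W$ is at most $5qn$, and $\mathbb E\|W\|_F^2\le n+2p\le3p$.

By Markov's inequality, outside an event of probability $0.1$, both matrices have $O(qn)$ nonzero entries and squared Frobenius norm $O(p)$. On the exceptional event, the encoder discards this repetition, which then returns zero. Otherwise, it rounds the nonzero entries to a grid whose spacing is a power of two within a factor two below $\eta/\sqrt{qp}$. This perturbs each matrix by at most $\eta$. Each entry and its position fit in a word of the stated length, and the seed takes $O(1)$ words.

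By Lemma A.3, one repetition succeeds with probability at least $0.83$. By Hoeffding's inequality, the median of $O(\log(1/\delta))$ independent repetitions succeeds with probability at least $1-\delta$. Each repetition applies $C_1$ in time $O(p)$, and applies $W,W'$ in time proportional to their stored size. ∎

### A.3 Proof of Theorem 3.3

**Score estimates.** Let $\Xi\in\mathbb R^{k\times(p+N)}$ have independent $\mathcal N(0,1/k)$ entries. Computing $\Xi Z$ takes $k$ regressions. By (1), its $j$th column has squared norm distributed as $\tau_j\chi_k^2/k$. For $k=O(\log2p)$, all these values lie in $[\tau_j/2,3\tau_j/2]$ with probability at least $0.99$. Doubling them and adding $1/p$ gives the estimates in Step 1. We condition on this event.

**Lemma A.4.** *For each fixed $\varphi$, with probability at least $0.98$ over $J$,*
$$\|(I-T^\top)\varphi\|^2\le9\varphi^\top M\varphi .$$

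*Proof.* Let $G=I+\Psi\Psi^\top$ and $G_D=I+\Psi D\Psi^\top$. Let $g_j$ be the $j$th column of $G^{-1/2}\Psi$. Then $\|g_j\|^2=\tau_j$, and $\sum_j g_jg_j^\top=I-G^{-1}$ has trace $n$.

We use Theorem 7.7.1 of Tropp (2015). Suppose $X_j$ are independent centered symmetric matrices with $\lambda_{\max}(X_j)\le L$ and $\sum_j\mathbb EX_j^2\preceq V$. Then, for $t\ge\|V\|^{1/2}+L/3$,
$$
\mathbb P\Big(\lambda_{\max}\big(\textstyle\sum_j X_j\big)\ge t\Big)\le\frac{4\operatorname{tr}V}{\|V\|}\exp\Big(-\frac{t^2/2}{\|V\|+Lt/3}\Big).
$$
Take $X_j=(1-D_{jj})g_jg_j^\top$. This vanishes if $\rho_j=1$, and otherwise $\tau_j\le\rho_j/\kappa$. We may thus take $L=1/\kappa$ and $V=(I-G^{-1}+vv^\top)/\kappa$ for any unit vector $v$. Then $1/\kappa\le\|V\|\le2/\kappa$. For $t=\frac12$, the bound is at most $4(n+1)e^{-\kappa/18}<0.01$. Outside this event, $G_D\succeq G/2$.

Put $\alpha=\Psi M\varphi$, so that $\varphi=\Psi^\top\alpha+M\varphi$. It follows that $\Psi D\varphi=G_D\alpha+\Psi(D-I)M\varphi$. Hence
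$$
(I-T^\top)\varphi=M\varphi-\Psi^\top G_D^{-1}G^{1/2}\zeta,\qquad \zeta=G^{-1/2}\Psi(D-I)M\varphi .
$$
By independence,
$$
\mathbb E\|\zeta\|^2=\sum_j(\rho_j^{-1}-1)\tau_j(M\varphi)_j^2\le\|M\varphi\|^2/\kappa .
$$
Since $\kappa>100$, we have $\|\zeta\|\le\|M\varphi\|$ with probability at least $0.99$. When $G_D\succeq G/2$,
$$\|\Psi^\top G_D^{-1}G^{1/2}\|\le\|\Psi^\top G^{-1/2}\|\,\|G^{1/2}G_D^{-1}G^{1/2}\|\le2 .$$
Thus $\|(I-T^\top)\varphi\|\le3\|M\varphi\|$, and $M^2\preceq M$ completes the proof. ∎

**Proof of Theorem 3.3.** Given $C$ and $D$, the errors $e_a=\tilde y_a-y_a$ have independent centered entries of variance at most $1/q$. Moreover, $w_a-y_a=(I-T)e_a$. Therefore $\mathbb Ew_a=y_a$ and
$$
\operatorname{Var}(w_a^\top\varphi)\le\|(I-T^\top)\varphi\|^2/q .
$$
Lemma A.4 and the score estimates verify the hypothesis of Lemma A.3.

The vector $w_a$ is supported on $J$ together with the support of $\tilde y_a$. So $W$ has at most $qn+q\kappa(3n+1)$ nonzero entries in expectation. Since $\|D\|\le p$, we have $\|T\|\le p\|H\|$, and hence $\mathbb E\|W-Y\|_F^2\le p(1+p\|H\|)^2$. Discarding, rounding and taking the median now proceed as in Theorem 3.2, with these bounds.

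Finally, $Te=D^{1/2}z$, where $z$ minimizes $\|\Psi D^{1/2}z-\Psi e\|^2+\|z\|^2$. Each repetition uses $k+3q$ regressions. ∎

### A.4 Proof of Theorem 3.5

**Part (i).** Let $q=\lceil8\varepsilon^{-2}\log(4/\delta)\rceil$. The shared randomness provides independent standard Gaussian matrices $\Theta_1,\Theta_2,\ldots\in\mathbb R^{q\times p}$. The encoder accepts $\Theta_t$ with probability $\exp(-\frac12\operatorname{tr}(\Theta_tH\Theta_t^\top))$.

Each trial succeeds with probability $\det(I+H)^{-q/2}=e^{-q\gamma}$, and an accepted matrix has independent $\mathcal N(0,M)$ rows. With probability at least $1-\delta/2$, one of the first $\lceil e^{q\Gamma}\log(2/\delta)\rceil$ trials succeeds. The encoder stores the first successful index, which takes $O(q\Gamma)$ bits.

The decoder returns $\|\Theta_t\phi^p(x)\|^2/q$, which is distributed as $S^{\rm ntk}(x)\chi_q^2/q$. Its relative error exceeds $\varepsilon$ with probability at most $2e^{-q\varepsilon^2/8}\le\delta/2$. ∎

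**Part (ii).** We encode many independent digits in the training set and recover them from variance queries.

*Step 1: local coordinates.* On a ball where the activation pattern is constant, $\phi^p$ is affine in $x$, with the usual convention $\mathrm{ReLU}'(0)=0$. Its first-layer block is $g\otimes(x,1)$, where the backpropagated vector $g$ is constant on the ball.

Choose $m\ge1$ such closed balls, with centers $o_j$ and a common radius $\rho$, whose vectors $g_j$ are linearly independent. The choice $m=1$ is always available, because the network is nonconstant. Write
$$\phi^p(o_j+\rho u)=R_j(1,u),\qquad\|u\|\le1 .$$
The matrix $R=[R_1\cdots R_m]$ has full column rank $m(d+1)$, because its first-layer block does. Let $\mu$ be its least singular value, and set
$$
\chi=\max\{d,\ \|R\|/\mu,\ \|R\|/\sigma\},\qquad \Gamma_0=14\,md\log(p\chi).
$$
Define
$$
k=\Big\lfloor\frac{\log(1/\delta)}{4000\,\varepsilon^2}\Big\rfloor,\quad s=\lfloor d/2\rfloor,\quad \ell=\Big\lfloor\frac{\Gamma}{8md}\Big\rfloor,\quad \eta=\varepsilon25^{-\ell},\quad \alpha=\frac{\varepsilon\mu^2}{2d}.
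$$
The hypotheses give $34\le k\le d/2$, $d\ge69$, $\varepsilon^{-2}\le145d$ and $\ell\ge\Gamma/(16md)$.

*Step 2: the training sets.* Let $\mathcal C$ be a maximal set of unit vectors in $\mathbb R^k$ with pairwise distances at least $1$. A cap $\{v:v_1\ge\frac12\}$ has normalized measure at most $e^{-k/8}$, so $|\mathcal C|\ge e^{k/8}$.

Draw independent uniform digits $a_{jil}\in\mathcal C$ for $j\le m$, $i\le s$ and $l\le\ell$. Define
$$
t_{ji}=\sum_{l=1}^\ell5^{1-l}a_{jil},\qquad Q_j=[\,I_k,\ -t_{j1},\dots,-t_{js},\ 0\,]\in\mathbb R^{k\times d},
$$
and let $P_j=\alpha^{-1}(Q_j^\top Q_j+\eta I)^{-1}$. Since $\|t_{ji}\|\le5/4$, we have $\|Q_j\|^2+\eta\le2d$. The eigenvalues of $P_j$ therefore lie between $1/(\varepsilon\mu^2)$ and $\lambda_*=1/(\alpha\eta)$.

Let $n_0=\lceil\sigma^2\lambda_*/2\rceil$. For each pair $(\lambda,u)$ in an orthonormal eigendecomposition of $P_j$, include $n_0$ copies of each of the points
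$$o_j\pm\rho\sigma\sqrt{\lambda/(2n_0)}\,u .$$
These points lie in the $j$th ball. They give $H=R\Lambda R^\top$, where $\Lambda$ is block diagonal with blocks $\operatorname{diag}(\lambda_0,P_j)$ and $\lambda_0=2n_0d/\sigma^2\ge\lambda_*$.

Using $\lambda_0\le d\lambda_*+2d/\sigma^2$, we find
$$
1+\|H\|\le1+290\cdot25^\ell\chi^5+2\chi^3\le25^\ell\chi^7. \tag{5}
$$
The rank of $H$ is at most $m(d+1)\le2md$. Hence $\gamma\le md(4\ell+7\log\chi)\le\Gamma$, so these training sets belong to the family.

For a test point with features $Rz$, the variance equals $z^\top((R^\top R)^{-1}+\Lambda)^{-1}z$. Since $(R^\top R)^{-1}\preceq\varepsilon\Lambda$,
$$
(1+\varepsilon)^{-1}z^\top\Lambda^{-1}z\le S^{\rm ntk}\le z^\top\Lambda^{-1}z. \tag{6}
$$

*Step 3: estimating inner products.* Fix $(j,i,l)$ and suppose that the digits $a_{jil'}$ with $l'<l$ are known. Let
$$t=\sum_{l'\ge l}5^{l-l'}a_{jil'},$$
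so that $\|t-a_{jil}\|\le\frac14$. For a unit vector $v\in\mathbb R^k$, put
$$
y=\sum_{l'<l}5^{1-l'}a_{jil'}+5^{1-l}v,\qquad u=\tfrac12(y,e_i,0),
$$
where $e_i$ is the $i$th basis vector of $\mathbb R^s$. Then $\|u\|\le1$. Query the point $o_j+\rho u$. With $A_l=\alpha25^{1-l}/4$,
$$
z^\top\Lambda^{-1}z=A_l\|v-t\|^2+\alpha\eta\|u\|^2+\lambda_0^{-1}.
$$
The last two terms sum to at most $2\alpha\eta\le\varepsilon A_l$, and $\|v-t\|^2<5.1$. By (6), a successful answer divided by $A_l$ is within $12\varepsilon$ of $\|v-t\|^2$.

Subtract the answer for $v$ from the answer for $-v$, and divide by $4A_l$. This gives a value $h(v)$ satisfying
$$
|h(v)-\langle v,t\rangle|\le6\varepsilon \tag{7}
$$
with probability at least $1-2\delta$. By Fubini's theorem and Markov's inequality, with probability at least $0.9$, (7) holds outside a set of $v$ of normalized measure $20\delta$.

*Step 4: recovering the digit.* Suppose this event occurs. Among the finitely many possible values of $t$, select any $t'$ that satisfies (7) outside a set of measure $20\delta$. Then $|\langle v,t-t'\rangle|\le12\varepsilon$ outside a set of measure $40\delta$. If the leading digits of $t$ and $t'$ differed, we would have $\|t-t'\|\ge\frac12$. For uniform $v$, this would imply
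$$
\mathbb P(|v_1|>24\varepsilon)\le40\delta. \tag{8}
$$

To see that (8) is false, write $v=g/\|g\|$ with $g$ standard Gaussian. With probability at least $\frac12$, $\sum_{b>1}g_b^2\le2k$. Also $\mathbb P(|g_1|>a)\ge\frac14e^{-a^2}$ for $a\ge0$. For $\theta\le\frac12$, independence gives
$$
\mathbb P(|v_1|>\theta)\ge\tfrac12\,\mathbb P(g_1^2>3k\theta^2)\ge\tfrac18e^{-3k\theta^2}.
$$
At $\theta=24\varepsilon$, this is at least $\sqrt\delta/8>40\delta$. Hence $a_{jil}$ is recovered with probability at least $0.9$ from the summary, $\omega$ and the preceding digits.

*Step 5: counting.* By Fano's inequality, the conditional mutual information between the summary and each digit, given $\omega$ and all preceding digits in lexicographic order, is at least
$$0.9\log|\mathcal C|-\log2\ge k/16 .$$
The chain rule gives
$$
B\ge\frac{ms\ell k}{16}\ge\frac{\Gamma k}{768}=\Omega\big(\Gamma\varepsilon^{-2}\log(1/\delta)\big).
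$$

Finally, these training sets have $d_{\rm eff}\le m(d+1)$. By (5) and $\Gamma\ge\Gamma_0$, the words in Theorem 3.2 have $O(\ell+\log(p\chi))=O(\Gamma/(md))$ bits. The residual head therefore uses $O(\Gamma\varepsilon^{-2}\log(1/\delta))$ bits on this family. ∎

The training sets above have $2n_0md\le Ke^{\Gamma/(2md)}$ points, where $K$ depends only on the network, the chosen balls and $\sigma$. Taking $m$ large therefore keeps them small. For one hidden layer with distinct activation hyperplanes and nonzero output weights, $m$ can equal the width, because crossing the $j$th hyperplane changes only the $j$th coordinate of $g$. In that case $md$ is of order $p$.
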